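# Expected Regret and Pseudo-Regret are Equivalent Exactly When a One-Round Gap Vanishes

Claude

*Autonomous unpublished manuscript*

## Abstract

Anderson and Leith (2022) proved that expected regret and pseudo-regret differ by $o(1)$ if the action set is a polytope, the optimal action is unique and the losses are bounded. We drop all three assumptions. For every compact action set in $\mathbb R^d$ and all i.i.d losses with a finite mean, we bound the difference above and below in terms of an explicit sequence computed from the law of a single loss vector. The lower bound has a universal constant, and the upper bound carries a factor of order $d$ that cannot be reduced. This gives necessary and sufficient conditions for the difference to vanish, to stay bounded, or to obey any given polynomial rate. The conclusions hold for every algorithm and every type of feedback.

**Keywords:** online optimisation, regret, pseudo-regret, heavy tails, Bernstein condition

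## 1. Introduction

A player repeatedly picks actions $x_t$ from a compact set $X\subset\mathbb R^d$ and pays $\ell_t\cdot x_t$, where the vectors $\ell_t$ are i.i.d with mean $\bar\ell$. The *expected regret* $\mathbb E[R_T]$ compares the total payment with that of the best action in hindsight. The *pseudo-regret* $\overline R_T$ compares it with a minimiser $y^*$ of $\bar\ell\cdot x$. Most guarantees concern pseudo-regret, and the price of converting them is the *gap*
$$G_T=\mathbb E[R_T]-\overline R_T\ge0 .$$

Theorem 2 of Anderson and Leith (2022) says that $G_T\to0$ for bounded losses on a polytope with a unique optimiser. It also gives $G_T\le\frac52D^2B^2/\Delta_{\min}$, where $D$ is the diameter, $B$ bounds the noise and $\Delta_{\min}$ is the least suboptimality of another vertex. They leave open which other domains are allowed, and suggest studying the Bernstein condition.

We answer this for all domains and all integrable i.i.d losses. Keep one of $n$ loss vectors random, and replace the other $n-1$ by their mean under the least favourable nearby law. The result is a number $\Gamma_n$, defined in Section 2, which we call the *one-round gap*. Our main theorem is that, for universal constants $c,C>0$,
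$$c\,\Gamma_T\ \le\ G_T\ \le\ Cd\,\max_{1\le n\le T}\min\{1,e^{d-cT/n}\}\,\Gamma_n .$$
In particular $G_T\to0$ if and only if $\Gamma_T\to0$.

Section 5 evaluates the criterion. With finite variance, the gap is bounded exactly when the Bernstein condition holds, and vanishes exactly when the local Bernstein constant is zero. On polytopes the criterion is a one-sided tail condition. On curved domains with infinite variance, the rate depends jointly on the curvature, the tail index and the direction of the tail.

### 1.1 Previous Bounds on the Gap

The closest work is that of Anderson and Leith (2022). Since then, Hu et al. (2026) have shown $G_T=O(\log K/\Delta_{\min})$ for $K$ experts, and Mayo (2026) has bounded the gap for bounded losses on $\ell_p$ balls.

In stochastic programming, $G_T/T$ is the bias of the sample optimal value. Shapiro and Homem-de-Mello (2000) prove exponential convergence at sharp minima. Yang and Yuan (2026) relate the local growth of the support function to a different quantity, the minimax decision regret in Gaussian and Kullback–Leibler neighbourhoods. They also show that rare events can dominate fast rates. In learning theory, $G_T/T$ is the expected excess empirical risk, which Boucheron and Massart (2011) study for bounded losses under margin conditions. We know of no earlier necessary and sufficient condition covering arbitrary domains and laws.

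Estimating a sum by a typical part plus its largest term goes back to Hoffmann-Jørgensen (1974). Klass (1980, 1981) estimates expectations such as $\mathbb E|a+S_n|$ for real sums from the laws of the summands. These results concern norms. The gap is one-sided and has a drift, and changing the drift by a constant factor can change the gap by an unbounded factor.

Several of our ingredients are borrowed. Worst-case means over $\chi^2$ neighbourhoods of radius $1/n$ are standard in robust optimisation (Duchi and Namkoong, 2019). Lugosi and Mendelson (2021) and Oliveira and Resende (2023) control trimmed sums through clipped empirical processes. Standard localisation for VC classes (Giné and Koltchinskii, 2006) would cost us a factor $\log T$, which would destroy the equivalence. Lemma 4 avoids it by combining the leverage argument of Cohen et al. (2015) with random sampling in the spirit of Clarkson and Shor (1989).

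## 2. Notation

We write $\|\cdot\|$ for the Euclidean norm and $u_+=\max\{u,0\}$. The letters $c,C,C_0,C_1,C_2$ denote positive universal constants, which we do not optimise.

**Assumption 1** The domain $X\subset\mathbb R^d$ is nonempty and compact.

**Assumption 2** The vectors $\ell,\ell_1,\ell_2,\ldots$ are i.i.d with law $\mu$, and $\mathbb E\|\ell\|<\infty$.

Fix any minimiser $y^*$ of $\bar\ell\cdot x$ over $X$, and put
$$Z(x)=\ell\cdot(y^*-x),\qquad Z_t(x)=\ell_t\cdot(y^*-x),\qquad \Delta(x)=\bar\ell\cdot(x-y^*),$$
$$h(z)=\max_{x\in X}z\cdot(y^*-x)\ge0,\qquad S_T=\ell_1+\dots+\ell_T .$$

For an integer $n\ge1$, let $\mathcal D_n$ be the set of measurable $\rho:\mathbb R^d\to[0,2]$ with $\mathbb E\rho(\ell)=1$ and $\operatorname{Var}\rho(\ell)\le1/n$. Define
$$\Delta_n(x)=\inf_{\rho\in\mathcal D_n}\mathbb E\big[\rho(\ell)\,\ell\cdot(x-y^*)\big],\qquad F_n(z)=\max_{x\in X}\big\{z\cdot(y^*-x)-(n-1)\Delta_n(x)\big\}.$$
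The function $\Delta_n$ is Lipschitz, so the maximum is attained. Taking $x=y^*$ shows $F_n\ge0$. The *one-round gap* is the mean of the top $1/n$ fraction of the values of $F_n(\ell)$:
$$\Gamma_n=\int_0^\infty\min\big\{1,\;nP(F_n(\ell)>u)\big\}\,du .$$

For calculations it is convenient to put $e_n(x)=\Delta(x)-\Delta_n(x)\ge0$. Then
$$e_n(x)=\sup_{\rho\in\mathcal D_n}\mathbb E[(\rho(\ell)-1)Z(x)],\qquad F_n(\ell)=\max_{x\in X}\big\{(Z(x)+\Delta(x))+(n-1)e_n(x)-n\Delta(x)\big\}.\tag{1}$$
If $\sigma^2(x)=\operatorname{Var}Z(x)$ is finite, Cauchy–Schwarz gives $e_n(x)\le\sigma(x)/\sqrt n$.

## 3. Preliminaries

The player's payments appear in both regrets and cancel. This is Lemma 1 of Anderson and Leith (2022).

**Lemma 1** For every algorithm, $G_T=\mathbb Eh(S_T)$.

Next we record two standard formulas for an upper-tail mean.

**Lemma 2** There are $a_n\ge0$ and $w_n:\mathbb R^d\to[0,1]$ with $\mathbb Ew_n(\ell)=1/n$ such that
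$$\Gamma_n=a_n+n\,\mathbb E(F_n(\ell)-a_n)_+=n\,\mathbb E[w_n(\ell)F_n(\ell)].$$
Moreover $\mathbb EF_n(\ell)\le\Gamma_n\le n\mathbb EF_n(\ell)$, with equality on the right if $P(F_n(\ell)>0)\le1/n$.

**Proof** Let $a_n=\inf\{u\ge0:P(F_n(\ell)>u)\le1/n\}$. Splitting the integral at $a_n$ gives the first formula. For the second, take $w_n=1$ where $F_n>a_n$ and $w_n=0$ where $F_n<a_n$. Where $F_n=a_n$, take the constant that makes the mean $1/n$. The last claims follow from the definition. ■

The lower bound needs a change of measure. A product of slightly tilted laws can have a very large density. The next lemma obtains the same expected sum with a bounded density.

**Lemma 3** Let $\nu$ be a law on $\mathbb R^d$ with finite mean, and let $m\ge1$. Let $\rho$ be a probability density with respect to $\nu$ such that $\rho\le4$ and $\int(\rho-1)^2d\nu\le8/m$. Then there is a law $Q$ of $(z_1,\ldots,z_m)$ with
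$$Q\le C_0\,\nu^{\otimes m},\qquad \mathbb E_Q\sum_{t=1}^mz_t=m\int z\rho(z)\,d\nu(z).$$

**Proof** For $m<384$ take $Q=(\rho\nu)^{\otimes m}$. Now suppose $m\ge384$ and let $E=\{\rho<3/4\}$. Chebyshev's inequality gives $\nu(E)\le128/m\le1/3$. The average $b$ of $\rho$ over $E^c$ therefore satisfies
$$1\le b\le\frac1{1-\nu(E)}\le1+\frac{192}m\le\frac32 .$$
Let $\rho_0$ equal $\rho$ on $E$ and $b$ on $E^c$, and let $\rho_1=2\rho-\rho_0$. Both are probability densities, with $\rho_0\le b$ and $0\le\rho_1\le8$. Since $\rho_0$ is a conditional expectation of $\rho$, we have $\|\rho_1-1\|_{L^2(\nu)}\le3\|\rho-1\|_{L^2(\nu)}$. Hence $1\le\int\rho_1^2\,d\nu\le1+72/m$.

Put $M_t=\prod_{i\le t}\rho_1(z_i)$. Let $\tau$ be the first $t\le m$ with $M_t>2e^{72}$, or $m$ if there is none. Define $Q_1$ by drawing $z_t$ from $\rho_1\nu$ while $t\le\tau$ and from $\rho_0\nu$ afterwards. Its density is
$$M_\tau\prod_{t>\tau}\rho_0(z_t)\le16e^{72}e^{192}.$$

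The law of $\tau$ is the same under $Q_1$ and $(\rho_1\nu)^{\otimes m}$. Under the latter, $M_t$ is a nonnegative submartingale with $\mathbb EM_m\le e^{72}$. Doob's inequality gives $Q_1(\tau<m)\le1/2$, so $\kappa=\mathbb E_{Q_1}[\tau]/m\ge1/2$. The average of the $m$ marginals of $Q_1$ is $(\kappa\rho_1+(1-\kappa)\rho_0)\nu$. Thus
$$Q=\frac1{2\kappa}Q_1+\Big(1-\frac1{2\kappa}\Big)(\rho_0\nu)^{\otimes m}$$
has average marginal $\frac12(\rho_0+\rho_1)\nu=\rho\nu$, and its density is at most $16e^{264}$. ■

The upper bound uses the following form of Talagrand's inequality. It is Theorem 1.1(c) of Klein and Rio (2005), applied to the centred functions divided by two.

**Theorem 1** Let $V_1,\ldots,V_T$ be independent, and let $f$ range over a countable class of measurable functions with values in $[-1,1]$. Put $Y=\sup_f\sum_t(f(V_t)-\mathbb Ef(V_t))$ and $v=\sup_f\sum_t\operatorname{Var}f(V_t)$. For $r>0$,
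$$P(Y\ge\mathbb EY+r)\le\exp\Big(-\frac{r^2}{2v+8\mathbb EY+6r}\Big).$$

We also use three standard facts about independent random signs $\varepsilon_t$ (Boucheron et al., 2013, Chapters 11 and 13).

* *Symmetrisation:* $\mathbb EY\le2\mathbb E\sup_f\sum_t\varepsilon_tf(V_t)$.
* *Contraction:* if $\phi$ is 1-Lipschitz with $\phi(0)=0$, and $u$ ranges over a bounded set of vectors, then $\mathbb E\sup_u\sum_t\varepsilon_t\phi(u_t)\le\mathbb E\sup_u\sum_t\varepsilon_tu_t$.
* *Half-spaces:* for $z_1,\ldots,z_m\in\mathbb R^k$ we have $\mathbb E\sup_H|\sum_t\varepsilon_t\mathbf 1_H(z_t)|\le C\sqrt{km}$, where $H$ ranges over open half-spaces.

Let $\chi(u)=\max\{-1,\min\{1,u\}\}$. The point of the next lemma is that it requires only $Ts\ge C_1k$, with no factor $\log(1/s)$ and no condition on the law.

**Lemma 4** Let $V_1,\ldots,V_T\in\mathbb R^k$ be independent, and let $\nu$ be the average of their laws. For $0<s\le1/2$ put $\Theta=\{\theta:\int\chi(\theta\cdot z)^2d\nu(z)\le s\}$. For $\phi=\chi$ or $\phi=\chi^2/2$ put
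$$Y_\phi=\sup_{\theta\in\Theta}\sum_{t=1}^T\big(\phi(\theta\cdot V_t)-\mathbb E\phi(\theta\cdot V_t)\big).$$
There is a universal $C_1\ge2400$ such that $Ts\ge C_1k$ implies $P(Y_\phi>Ts/4)\le e^{-Ts/480}$.

**Proof** By continuity we may replace $\Theta$ with a countable dense subset containing $0$. Let $m=\lceil k/s\rceil$, so that $k\le ms\le2k$. Draw an independent auxiliary sample $V'_1,\ldots,V'_m$ from $\nu$, and put $A=\sum_iV_i'V_i'^\top$. Define $N(z)^2=z^\top A^+z$ on the range of $A$ and $N(z)=\infty$ elsewhere, where $A^+$ is the pseudo-inverse. Put
$$\lambda=\int\min\{1,N(z)^2\}\,d\nu(z).$$
Say that $\theta$ is *captured* if $\theta^\top A\theta\le16k$ and $\lambda\le12s$.

*Step 1: each $\theta\in\Theta$ is captured with probability at least $e^{-4k}/2$.* The slab $E=\{z:|\theta\cdot z|\le1\}$ has $\nu(E^c)\le s$. So all auxiliary points lie in $E$ with probability at least $(1-s)^m\ge e^{-4k}$.

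Condition on this event. The points are then i.i.d from $\nu(\cdot\,|E)$, so $\theta^\top A\theta$ has mean at most $ms/(1-s)\le4k$. Also
$$\lambda\le s+\int\min\{1,N(z)^2\}\,d\nu(z\,|E).$$
By Lemma 9 in the Appendix, $\lambda$ has conditional mean at most $s+2k/(m+1)\le3s$. By Markov's inequality, each of the two requirements fails with conditional probability at most $1/4$.

*Step 2: a bound for the captured vectors.* Fix an auxiliary sample with $\lambda\le12s$. Let $Y'$ be the supremum defining $Y_\phi$, restricted to captured $\theta$. Put $I=\{t:N(V_t)\le1\}$. Contraction and Cauchy–Schwarz give
$$\mathbb E_\varepsilon\sup_{\theta\text{ captured}}\sum_{t\in I}\varepsilon_t\phi(\theta\cdot V_t)\le4\sqrt k\;\mathbb E_\varepsilon N\Big(\sum_{t\in I}\varepsilon_tV_t\Big)\le4\sqrt k\Big(\sum_{t\in I}N(V_t)^2\Big)^{1/2}.$$
For the other indices write $\phi(u)=\phi(-1)+\int_{-1}^1\phi'(r)\mathbf 1\{u>r\}\,dr$, where $|\phi'|\le1$. The half-space bound gives
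$$\mathbb E_\varepsilon\sup_\theta\sum_{t\notin I}\varepsilon_t\phi(\theta\cdot V_t)\le2C\sqrt{k|I^c|}.$$

The mean of $\sum_{t\in I}N(V_t)^2+|I^c|$ is $T\lambda\le12Ts$. By symmetrisation and Jensen's inequality, $\mathbb EY'$ is at most a universal multiple of $\sqrt{kTs}$. For $C_1$ large this is at most $Ts/8$. Since $|\phi|\le|\chi|$, Theorem 1 applies with $v\le Ts$. Taking $r=Ts/8$ gives $P(Y'>Ts/4)\le e^{-Ts/240}$.

*Step 3: averaging.* If $Y_\phi>Ts/4$, some $\theta$ depending only on $V_1,\ldots,V_T$ witnesses this. By Step 1, the independent auxiliary sample captures it with probability at least $e^{-4k}/2$. Fubini's theorem and Step 2 give
$$\tfrac12e^{-4k}P(Y_\phi>Ts/4)\le e^{-Ts/240}.$$
The claim follows because $Ts\ge2400k$. ■

## 4. General Domains

**Theorem 2** There are universal constants $c,C>0$ such that, under Assumptions 1 and 2, for every algorithm and every $T\ge1$,
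$$c\,\Gamma_T\ \le\ \mathbb E[R_T]-\overline R_T\ \le\ Cd\,\max_{1\le n\le T}\min\{1,e^{d-cT/n}\}\,\Gamma_n .$$

### 4.1 The Lower Bound

**Proof** For $T=1$ we have $F_1=h$ and $G_1=\Gamma_1$. Let $T\ge2$, put $m=T-1$, and take $w=w_T$ from Lemma 2. Define the probability density
$$\pi=\frac{1-w/2}{1-1/(2T)}.$$
It satisfies $\pi\ge1/2$ and $\mathbb E(\pi(\ell)-1)^2\le\operatorname{Var}w(\ell)\le1/T$. Put $\nu=\pi\mu$ and
$$H(z)=\int h(z+z_1+\dots+z_m)\,d\nu^{\otimes m}.$$

Given the losses, mark each round $t$ independently with probability $w(\ell_t)/2$. The events "$t$ is the only marked round" are disjoint, and $h\ge0$. Hence
$$G_T\ge T\,\mathbb E\Big[\frac{w(\ell_1)}2\prod_{t=2}^T\Big(1-\frac{w(\ell_t)}2\Big)h(S_T)\Big]\ge\frac T4\,\mathbb E[w(\ell)H(\ell)],\tag{2}$$
where we used $(1-1/(2T))^{T-1}\ge1/2$.

Take any $\rho\in\mathcal D_T$. Then $\rho/\pi\le4$ is a probability density with respect to $\nu$, and
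$$\int(\rho/\pi-1)^2d\nu=\int\frac{(\rho-\pi)^2}\pi\,d\mu\le2\Big(\frac2{\sqrt T}\Big)^2\le\frac8m .$$
Let $Q$ be the law from Lemma 3. For every $z\in\mathbb R^d$ and $x\in X$,
$$C_0H(z)\ge\mathbb E_Q\,h(z+z_1+\dots+z_m)\ge\big(z+m\,\mathbb E[\rho(\ell)\ell]\big)\cdot(y^*-x).$$
Taking the supremum over $\rho$ and $x$ gives $C_0H\ge F_T$. Now (2) and Lemma 2 give $G_T\ge\Gamma_T/(4C_0)$. ■

### 4.2 The Upper Bound

Here we use only that $\ell_1,\ldots,\ell_T$ are independent and that $\mu$ is the average of their laws. Define the nonnegative variables
$$U_n=\frac Tn\,a_n+\sum_{t=1}^T(F_n(\ell_t)-a_n)_+ .$$
Lemma 2 gives $\mathbb EU_n=(T/n)\Gamma_n$. Since $h=F_1$ is subadditive, we always have $h(S_T)\le U_1$. For larger $n$ we set aside the $T/n$ largest terms of each sum, and share the remainder equally among them.

**Lemma 5** Let $C_2=6C_1$. Suppose $n\ge2$ and $j=T/n\ge C_2d$. On an enlarged probability space there is an event $\mathcal E_n$ on which $h(S_T)\le U_n$, and which satisfies
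$$P(\mathcal E_n^c\mid\ell_t)\le2e^{-j/960}\qquad\text{for every }t\le T .$$

**Proof** Let $\gamma,\gamma_1,\ldots,\gamma_T$ be standard normal variables, independent of each other and of the losses. Apply Lemma 4 to $V_t=(\ell_t,\gamma_t,1)$, with $k=d+2$ and $s=1/(2n)$. This is allowed because $Ts=j/2\ge C_1k$. Let $\mathcal E_n$ be the event that $Y_\phi\le Ts/2$ for both choices of $\phi$.

Replacing $V_t$ by an independent copy changes $Y_\phi$ by at most $2\le Ts/4$. The new supremum has the same law and is independent of $\ell_t$. So Lemma 4 gives the stated conditional probability.

Now suppose $\mathcal E_n$ holds, and fix $x\in X$ and $\delta>0$. Put $W=Z(x)+\delta\gamma$ and $W_t=Z_t(x)+\delta\gamma_t$. By Lemma 10 there are $b\in\mathbb R$ and $\omega>0$ such that $\eta=(W-b)/\omega$ satisfies
$$\mathbb E\chi(\eta)=0,\qquad\mathbb E\chi(\eta)^2=s .$$
The variables $\eta_t=(W_t-b)/\omega$ equal $\theta\cdot V_t$ for some $\theta\in\Theta$. Therefore
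$$\sum_t\chi(\eta_t)\le Ts/2,\qquad\sum_t\chi(\eta_t)^2\le2Ts=j.\tag{3}$$

Give weight $\alpha_t=1$ to the $\lfloor j\rfloor$ largest $\eta_t$, weight $j-\lfloor j\rfloor$ to the next, and weight zero to the rest. By (3), at most $\lfloor j\rfloor$ of the $\eta_t$ exceed $1$. So $\eta_t\le\chi(\eta_t)$ whenever $\alpha_t<1$. Removing the largest values cannot increase an average, and hence
$$\sum_t(1-\alpha_t)\eta_t\le\sum_t(1-\alpha_t)\chi(\eta_t)\le\frac{T-j}T\sum_t\chi(\eta_t)\le(T-j)s .$$

For every real $u$ we have $(1+\chi(u))(u-\chi(u))\ge0$. It follows that
$$s=\mathbb E[(1+\chi(\eta))\chi(\eta)]\le\mathbb E[(1+\chi(\eta))\eta].$$
Combine the last two displays, multiply by $\omega$ and add $(T-j)b$. This gives
$$\sum_t(1-\alpha_t)W_t\le(T-j)\,\mathbb E[(1+\chi(\eta))W].$$

The function $\rho(\ell)=\mathbb E[1+\chi(\eta)\mid\ell]$ takes values in $[0,2]$, has mean $1$ and has variance at most $s$. So $\rho\in\mathcal D_n$, and the last expectation is at most $-\Delta_n(x)+2\delta$. Since $T-j=(n-1)\sum_t\alpha_t$, we obtain
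$$\sum_tZ_t(x)\le\sum_t\alpha_t\big(Z_t(x)-(n-1)\Delta_n(x)\big)+\delta\Big(2T+\sum_t|\gamma_t|\Big).\tag{4}$$
The first term on the right is at most $\sum_t\alpha_tF_n(\ell_t)\le U_n$. Let $\delta\to0$ and maximise over $x$. ■

**Proof of the upper bound** If $T<2C_2d$, put $n_0=1$. Otherwise let $n_0$ be the largest power of two with $T/n_0\ge C_2d$. In both cases $T/n_0<2C_2d$.

Let $\mathcal E_1$ be the whole space, and consider the largest power of two $n\le n_0$ for which $\mathcal E_n$ holds. Either $n=n_0$, or $\mathcal E_{2n}$ fails. With sums running over $n=1,2,4,\ldots$, we get
$$h(S_T)\le U_{n_0}+\sum_{n<n_0}U_n\mathbf 1_{\mathcal E_{2n}^c}.$$
Each summand of $U_n$ is nonnegative and depends on at most one loss vector. The conditional bound in Lemma 5 therefore gives
$$G_T\le\frac T{n_0}\Gamma_{n_0}+2\sum_{n<n_0}\frac Tn\,e^{-T/(1920n)}\,\Gamma_n .$$

Take $c\le\min\{1/(2C_2),1/3840\}$, and let $M$ be the maximum in the theorem. Then $\Gamma_{n_0}\le M$, and $e^{-T/(3840n)}\Gamma_n\le M$ for all $n\le T$. The sum of $(T/n)e^{-T/(3840n)}$ over powers of two is bounded by a universal constant. Hence $G_T\le CdM$. ■

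### 4.3 Equivalence at Every Polynomial Rate

Call a positive sequence $\psi$ *moderate* if there are $L,r\ge0$ with $\psi(n)\le L(T/n)^r\psi(T)$ for all $n\le T$. Examples are $T^a\log^b(T+1)$ for any real $a,b$.

**Corollary 1** Under Assumptions 1 and 2,
$$c\limsup_T\Gamma_T\le\limsup_TG_T\le Cd\limsup_T\Gamma_T,$$
and the same holds with suprema. For moderate $\psi$ we have
$$G_T=O(\psi(T))\iff\Gamma_T=O(\psi(T)),\qquad G_T=o(\psi(T))\iff\Gamma_T=o(\psi(T)).$$

**Proof** The lower bound in Theorem 2 gives one direction of each claim. In the upper bound all weights are at most $1$. For fixed $n_1$, the terms with $n<n_1$ are exponentially small in $T$. This proves the first two claims.

These terms are also $o(\psi(T))$, since $\psi(T)\ge\psi(1)/(LT^r)$. If $\Gamma_n\le\epsilon\psi(n)$ for $n\ge n_1$, the remaining terms are at most $\epsilon Le^d\psi(T)\sup_{u\ge1}u^re^{-cu}$. This proves the last two claims. ■

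## 5. Examples

We first show that the form of the upper bound is forced. We then compute $\Gamma_n$ in three settings.

### 5.1 The Factor $d$ is Necessary

**Lemma 6** For every $d$ there is a problem on a polytope, with a unique optimiser and bounded losses, such that $\sup_n\Gamma_n\le3/2$ and $G_d\ge d/(4e)$.

**Proof** Let $X=[0,1]^d$. Let $\ell$ be a uniformly chosen coordinate vector, multiplied by an independent sign that is negative with probability $1/4$. Then $y^*=0$, $Z(x)\le1$ and $\sigma^2(x)\le\|x\|_1/d=2\Delta(x)$. So
$$-\Delta_n(x)\le\sqrt{2\Delta(x)/n}-\Delta(x)\le1/(2n),$$
which gives $F_n(\ell)\le3/2$.

In $d$ rounds, a given coordinate is chosen exactly once, and with a negative sign, with probability $\frac14(1-1/d)^{d-1}\ge1/(4e)$. Each such coordinate contributes $1$ to $h(S_d)$. ■

For $d=1$ this example has $\Gamma_n=0$ for all large $n$, while $G_T\ge4^{-T}$. So the upper bound must involve earlier values of $n$, and their weights cannot decay faster than exponentially in $T$.

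### 5.2 With Finite Variance the Bernstein Condition is Exact

The *Bernstein condition* (Bartlett and Mendelson, 2006), in its variance form, asks that $\sigma^2(x)\le\beta\Delta(x)$ on $X$ for some finite $\beta$. Define the local constant
$$\beta_0=\inf\big\{\beta>0:\text{ for some }\delta>0,\ \ \sigma^2(x)\le\beta\Delta(x)\text{ whenever }\Delta(x)\le\delta\big\}\in[0,\infty].$$
When $\sigma$ is bounded, the Bernstein condition is equivalent to $\beta_0<\infty$.

**Corollary 2** If $\mathbb E\|\ell\|^2<\infty$ then $\limsup_n\Gamma_n=\beta_0/4$. Hence $G_T$ is bounded if and only if the Bernstein condition holds, and $G_T\to0$ if and only if $\beta_0=0$.

**Proof** Let $\Sigma$ be the covariance of $\ell$, and put $R=\|(\Sigma^+)^{1/2}(\ell-\bar\ell)\|$. Then $\mathbb ER^2\le d$, and almost surely $|Z(x)+\Delta(x)|\le R\sigma(x)$ for all $x$. By (1),
$$F_n(\ell)\le\max_x\{(R+\sqrt n)\sigma(x)-n\Delta(x)\}.$$

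Take $\beta>\beta_0$ with a corresponding $\delta$, and put $\bar\sigma=\max_X\sigma$. Treating $\Delta(x)\le\delta$ and $\Delta(x)>\delta$ separately gives, for large $n$,
$$F_n(\ell)\le\frac{\beta(R+\sqrt n)^2}{4n}+(R\bar\sigma-n\delta/2)_+ .$$
Lemma 2 and Minkowski's inequality yield
$$\Gamma_n\le\frac\beta4\Big(1+\sqrt{\mathbb E[w_n(\ell)R^2]}\Big)^2+n\,\mathbb E(R\bar\sigma-n\delta/2)_+ .$$
This tends to $\beta/4$ because $R^2$ is integrable.

For the reverse inequality, suppose $\sigma(x)>0$. Put $W=(Z(x)+\Delta(x))/\sigma(x)$ and $W'=W\mathbf 1\{R\le\sqrt n/2\}$. Then $1+(W'-\mathbb EW')/\sqrt n$ defines an element of $\mathcal D_n$. Hence
$$e_n(x)\ge\frac{\sigma(x)}{\sqrt n}\Big(1-\mathbb E\big[R^2\mathbf 1\{R>\sqrt n/2\}\big]\Big).$$
It follows that
$$\Gamma_n\ge\mathbb EF_n(\ell)\ge(1-o(1))\sqrt n\,\sigma(x)-n\Delta(x),$$
where the $o(1)$ does not depend on $x$.

If $0<\beta<\beta_0$, there are $x_i$ with $\Delta(x_i)\to0$ and $\sigma^2(x_i)>\beta\Delta(x_i)$. If some $\Delta(x_i)=0$ then $\Gamma_n\to\infty$. Otherwise the choice $n_i=\lceil\beta/(4\Delta(x_i))\rceil$ gives $\liminf_i\Gamma_{n_i}\ge\beta/2-\beta/4=\beta/4$. ■

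For nonsingular covariance, the gap thus vanishes exactly when $y^*$ is unique and $\|x-y^*\|^2=o(\Delta(x))$ as $x\to y^*$ in $X$. No corner is needed. On a Euclidean ball with $d\ge2$ and $\bar\ell\ne0$, the gap is then bounded but does not vanish.

### 5.3 On Polytopes a One-Sided Tail Condition is Exact

Let $X$ be a polytope with at least two vertices and a unique optimiser. Let $\Delta_{\min}$ and $\Delta_{\max}$ be the extreme values of $\Delta$ on vertices other than $y^*$. Here the criterion takes a form familiar from convergence rates in the law of large numbers (Baum and Katz, 1965; Chow and Lai, 1975).

**Corollary 3** For each $p>1$, we have $G_T=o(T^{2-p})$ if and only if $P(h(\ell)>u)=o(u^{-p})$. The same holds with $O$ in place of $o$. In particular $G_T\to0$ if and only if $u^2P(h(\ell)>u)\to0$.

**Proof** The function $\Delta_n$ is concave, so the maximum defining $F_n$ is attained at a vertex. For every $r>0$,
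$$e_n(x)\le\mathbb E\big[|Z(x)|\mathbf 1\{|Z(x)|>r\}\big]+r/\sqrt n ,$$
so $e_n(x)\to0$. Hence for large $n$,
$$(h(\ell)-n\Delta_{\max})_+\le F_n(\ell)\le(h(\ell)-n\Delta_{\min}/2)_+ .$$
Since $h(\ell)$ is integrable, $nP(F_n(\ell)>0)\to0$. So $\Gamma_n=n\mathbb EF_n(\ell)$ for large $n$, by Lemma 2. Finally,
$$uP(h(\ell)>2u)\le\mathbb E(h(\ell)-u)_+=\int_u^\infty P(h(\ell)>r)\,dr .$$
Thus the tail condition is equivalent to $\Gamma_n=o(n^{2-p})$, and likewise for $O$. Apply Corollary 1. ■

### 5.4 Curvature and Heavy Tails Interact

Let $\alpha>1$ and $q=\alpha/(\alpha-1)$. Anderson and Leith (2022, Lemma 4) use domains of the form
$$X_\alpha=\{(x,y):|x|^\alpha\le y\le1\}$$
with bounded noise. We take noise of infinite variance, and also consider the half-domain $X_\alpha^+=X_\alpha\cap\{x\ge0\}$. Constants implied by $\asymp$ may depend on $\alpha$ and $p$.

**Lemma 7** Let $1<p<2$ and $P(\zeta>u)=u^{-p}$ for $u\ge1$. Put $\xi=\zeta-\mathbb E\zeta$ and $\ell=(\xi,1)$. As $T\to\infty$,
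$$\text{on }X_\alpha^+:\quad G_T\asymp T^{1-q+q/p},\qquad\quad\text{on }X_\alpha:\quad G_T\asymp\begin{cases}T^{1-q+q/p}&q<p,\\T^{2-p}\log T&q=p,\\T^{2-p}&q>p.\end{cases}$$
In particular the gap on $X_\alpha^+$ vanishes if and only if $\alpha<p$.

**Proof** We have $y^*=0$. Put $b_n=(n-1)\sup_{\rho\in\mathcal D_n}\mathbb E[(\rho(\ell)-1)\zeta]$ and $r=n^{1/p}$. Splitting $\zeta$ at $r$ bounds the supremum by
$$\mathbb E[\zeta\mathbf 1\{\zeta>r\}]+n^{-1/2}\big(\mathbb E[\zeta^2\mathbf 1\{\zeta\le r\}]\big)^{1/2}=O(r/n).$$
The choice $\rho=1+\mathbf 1\{\zeta>r\}-1/n$ attains this order. So $b_n\asymp n^{1/p}$.

Let $f(u)=\max_{0\le x\le1}(xu-x^\alpha)$, so that $f(u)\asymp\min\{u^q,u\}$ for $u\ge0$. Since $\mathcal D_n$ is invariant under $\rho\mapsto2-\rho$, formula (1) gives
$$F_n(\ell)=nf\Big(\frac{b_n-\xi}n\Big)\ \text{ on }X_\alpha^+,\qquad F_n(\ell)=nf\Big(\frac{b_n+|\xi|}n\Big)\ \text{ on }X_\alpha .$$

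The variable $\xi$ is bounded below and is negative with positive probability. So on $X_\alpha^+$, both the mean and the essential supremum of $F_n(\ell)$ have order $n^{1-q+q/p}$. The value $\Gamma_n$ lies between them.

On $X_\alpha$, for large $n$, the top $1/n$ fraction of $F_n(\ell)$ is the event $\{\zeta>n^{1/p}\}$. There $b_n+|\xi|\asymp\zeta$, so
$$\Gamma_n\asymp n^{2-q}\int_{n^{1/p}}^nu^{q-p-1}\,du+n^{2-p}.$$
This has the stated order in each case. Theorem 2 and Corollary 1 transfer the orders to $G_T$. ■

## 6. Variants of the Main Theorem

The upper bound does not need identical distributions. For independent losses with a common mean, Section 4.2 applies with $\Gamma_n$ computed from the average law of $\ell_1,\ldots,\ell_T$. Suppose also that $X$ is a polytope of diameter $D$ with a unique optimiser, and that $\|\ell_t-\bar\ell\|\le B$. Then (1) gives
$$F_n(\ell)\le(2DB\sqrt n-n\Delta_{\min})_+ .$$
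So $\Gamma_n$ is bounded, and is zero for $n\ge4D^2B^2/\Delta_{\min}^2$. We recover the exponential decay found by Anderson and Leith.

For a polytope with $K\ge2$ vertices, both occurrences of $d$ in Theorem 2 can be replaced by $\log K$. To see this, fix $\delta$ in the proof of Lemma 5. Only the $K$ vectors $\theta$ attached to the vertices are needed. Theorem 1 for single functions and a union bound give failure probability $Ke^{-Ts/56}$. This is at most $e^{-Ts/480}$ once $Ts\ge100\log K$, and so replaces Lemma 4. The error term in (4) has mean at most $3\delta T$, and we let $\delta\to0$ at the end. For $K$ experts with losses in $[0,1]$, (1) gives $\Gamma_n\le9/(4\Delta_{\min})$. So this variant contains the bound of Hu et al. (2026).

Finally, the dimension-free constant $5/2$ of Anderson and Leith can be reduced by a direct argument that needs only variances.

**Lemma 8** Let $X$ be a polytope of diameter $D$ with a unique optimiser. Let the losses be independent with common mean $\bar\ell$ and $\mathbb E\|\ell_t-\bar\ell\|^2\le B^2$. Then $G_T\le D^2B^2/(4\Delta_{\min})$. Under these assumptions the constant $1/4$ is optimal.

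**Proof** Maximise over vertices and use $(u-a)_+\le u^2/(4a)$ to get
$$h(S_T)\le\big(D\|S_T-T\bar\ell\|-T\Delta_{\min}\big)_+\le\frac{D^2\|S_T-T\bar\ell\|^2}{4T\Delta_{\min}}.$$
Taking expectations gives the bound.

For optimality take $X=[0,1]$ and $\ell=1-\xi$, where $\xi=2$ with probability $\epsilon$ and $\xi=-2\epsilon/(1-\epsilon)$ otherwise. Then $D=\Delta_{\min}=1$, $B^2=4\epsilon/(1-\epsilon)$ and $G_1=\epsilon$. Let $\epsilon\to0$. ■

## 7. Summary and Conclusions

For i.i.d linear losses with a finite mean on any compact domain, the one-round gap decides whether expected regret and pseudo-regret differ by $o(1)$, by $O(1)$, or by at most any given polynomial rate. It determines the largest difference over all horizons to within a factor of order $d$, and this factor is attained.

Some questions remain. The theorem does not identify the exponent when the gap decays exponentially, and its universal constants are large. Lemma 4 relies on linearity, and we do not know whether the upper bound extends to general convex losses.

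## Appendix

The first lemma is the exchangeability argument for leverage scores, as in Cohen et al. (2015).

**Lemma 9** Let $V_0,\ldots,V_m\in\mathbb R^k$ be i.i.d, let $A=\sum_{i=1}^mV_iV_i^\top$, and define $N$ from $A$ as in Lemma 4. Then $\mathbb E\min\{1,N(V_0)^2\}\le2k/(m+1)$.

**Proof** Put $A'=A+V_0V_0^\top$ and $\tau_i=V_i^\top(A')^+V_i$. The $\tau_i$ are exchangeable and sum to $\operatorname{rank}A'\le k$. Hence $\mathbb E\tau_0\le k/(m+1)$. With the convention $0/0=0$,
$$\tau_0=\sup_\theta\frac{(\theta\cdot V_0)^2}{\theta^\top A\theta+(\theta\cdot V_0)^2}=\frac{N(V_0)^2}{1+N(V_0)^2},$$
where the last expression means $1$ if $N(V_0)=\infty$. This is at least $\frac12\min\{1,N(V_0)^2\}$. ■

**Lemma 10** Let $W$ have a bounded and everywhere positive density, and let $0<s<1$. There are $b\in\mathbb R$ and $\omega>0$ such that $\chi((W-b)/\omega)$ has mean $0$ and second moment $s$.

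**Proof** The mean is continuous in $(b,\omega)$, and decreases strictly from $1$ to $-1$ as $b$ increases. So it has a unique zero $b(\omega)$, which is continuous in $\omega$. Let $g(\omega)$ be the second moment at this zero.

As $\omega\to0$ we have $g(\omega)\ge P(|W-b(\omega)|>\omega)\to1$, because the density is bounded. Since $g(\omega)$ is also the variance, for an independent copy $W'$ we have
$$g(\omega)\le\tfrac12\,\mathbb E\min\{4,(W-W')^2/\omega^2\}.$$
This tends to $0$ as $\omega\to\infty$. The intermediate value theorem completes the proof. ■

## References

D. Anderson and D. J. Leith. Expected regret and pseudo-regret are equivalent when the optimal arm is unique. *Journal of Machine Learning Research*, 23:1–12, 2022.

P. L. Bartlett and S. Mendelson. Empirical minimization. *Probability Theory and Related Fields*, 135:311–334, 2006.

L. E. Baum and M. Katz. Convergence rates in the law of large numbers. *Transactions of the AMS*, 120:108–123, 1965.

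S. Boucheron, G. Lugosi, and P. Massart. *Concentration Inequalities*. Oxford University Press, 2013.

S. Boucheron and P. Massart. A high-dimensional Wilks phenomenon. *Probability Theory and Related Fields*, 150:405–433, 2011.

Y. S. Chow and T. L. Lai. Some one-sided theorems on the tail distribution of sample sums with applications to the last time and largest excess of boundary crossings. *Transactions of the AMS*, 208:51–72, 1975.

K. L. Clarkson and P. W. Shor. Applications of random sampling in computational geometry, II. *Discrete & Computational Geometry*, 4:387–421, 1989.

M. B. Cohen, Y. T. Lee, C. Musco, C. Musco, R. Peng, and A. Sidford. Uniform sampling for matrix approximation. In *Innovations in Theoretical Computer Science*, 2015.

J. Duchi and H. Namkoong. Variance-based regularization with convex objectives. *Journal of Machine Learning Research*, 20(68):1–55, 2019.

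E. Giné and V. Koltchinskii. Concentration inequalities and asymptotic results for ratio type empirical processes. *Annals of Probability*, 34:1143–1216, 2006.

J. Hoffmann-Jørgensen. Sums of independent Banach space valued random variables. *Studia Mathematica*, 52:159–186, 1974.

T. Hu, L. Cai, and E.-V. Vlatakis-Gkaragkounis. Learning safely without knowing the world: COMPASS-Hedge. arXiv:2603.22348, 2026.

M. J. Klass. Precision bounds for the relative error in the approximation of $E|S_n|$ and extensions. *Annals of Probability*, 8:350–367, 1980.

M. J. Klass. A method of approximating expectations of functions of sums of independent random variables. *Annals of Probability*, 9:413–428, 1981.

T. Klein and E. Rio. Concentration around the mean for maxima of empirical processes. *Annals of Probability*, 33:1060–1077, 2005.

G. Lugosi and S. Mendelson. Robust multivariate mean estimation: the optimality of trimmed mean. *Annals of Statistics*, 49:393–410, 2021.

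J. J. Mayo. Minimax-optimal small-loss bounds for online linear optimisation on $\ell_p$ balls. arXiv:2610.36097, 2026.

R. I. Oliveira and L. Resende. Trimmed sample means for robust uniform mean estimation and regression. arXiv:2302.06710, 2023.

A. Shapiro and T. Homem-de-Mello. On the rate of convergence of optimal solutions of Monte Carlo approximations of stochastic programs. *SIAM Journal on Optimization*, 11:70–86, 2000.

H. Yang and M. Yuan. Geometry, local minimax risk, and the limits of sample average approximation in linear stochastic optimization. arXiv:2611.25007, 2026.
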